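# Marginals Alone Identify Generic Neural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Nabati and Wolf observed that cause and effect can often be told apart by examining each variable separately, and regarded this as a bias of the univariate setting. We prove that the marginals contain much more, in every dimension.

Consider a post-nonlinear causal model on any acyclic graph, with vector-valued variables and with mechanisms given by neural networks of any size that use standard analytic activations. For almost every choice of light-tailed noise laws, the distributions of the individual variables determine the graph, the joint distribution and all counterfactuals, in the following sense. A competing model with the same marginals, whatever its causal order and noise laws, contains no false causal influence. Among these models, the true one is the only one with the largest number of influences, up to a relabeling of the noise.

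For additive noise, this gives a consistent estimator from samples in which no two variables are observed together. For a cause and a scalar effect, the mechanism can be estimated at the parametric rate although the noise law is unknown.

## 1. Introduction

Causal discovery is usually posed as a question about a joint distribution. Galanti et al. (2020) questioned whether the joint distribution is needed. They scored each variable separately with an autoencoder, and found that comparing the scores was competitive with leading methods on univariate benchmarks. They also showed that no complexity score works for all multivariate models, and turned to multivariate data in which the two scores are balanced.

This leaves open how much causal information the individual distributions carry. At first sight they carry little. Marginals do not even tell whether two variables are dependent, and a nonlinear map can transport any continuous univariate law to any other.

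We show that, generically, they carry the whole model. Our class is the post-nonlinear form to which Galanti et al. reduce their neural structural causal models (SCMs). We draw the noise laws at random, for example as Dirichlet process mixtures of Gaussians, or as arbitrarily small perturbations of given light-tailed densities. With probability one, the following holds for all graphs and all networks at once:

> Every model that reproduces the marginals makes only true claims about which variable influences which. The one that makes the most claims is the true model.

The mechanisms may be chosen after the noise laws, so no tuning of the networks can hide the causal direction. Nothing is assumed about the noise laws of the competing model.

The proof rests on a splitting property. Suppose that one nonlinear function of the noise variables is an independent summand of another *in distribution*. We show that it is then a summand *as a function*. The reason is that each indecomposable function of the noise has infinitely many complex zeros in its moment generating function, and two different such functions share only finitely many.

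### 1.1 Problem Setup

**Mechanisms.** A *tube* is a set $\{u\in\mathbb C^n:|\operatorname{Im}u|<\rho\}$. A map $\varphi:\mathbb R^n\to\mathbb R^m$ is *regular* if it extends holomorphically, with bounded derivative, to some tube. A *family* is a collection of regular maps $\varphi_\theta$, indexed by a compact set $\Theta\subset\mathbb R^D$, such that for real arguments
$$|\varphi_\theta(u)-\varphi_\theta(u')|\le C|u-u'|,\qquad |\varphi_\theta(u)-\varphi_{\theta'}(u)|\le C|\theta-\theta'|(1+|u|).$$
Throughout, $\mathcal N$ is a fixed countable union of families. For instance, $\mathcal N$ may contain all networks of all depths, widths and weights with identity, sigmoid, tanh, softplus, GELU, SiLU or sine activations. It may also contain the inverses of residual blocks $u+\varphi(u)$ with $\varphi$ a contraction.

**Models.** A *model* $M$ on variables $X_i\in\mathbb R^{m_i}$, $i\in[d]$, consists of an order $\prec$, independent noise vectors $E_i\in\mathbb R^{m_i}$, and equations
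$$X_i=g_i\big(f_i(X_{\prec i})+E_i\big). \tag{1}$$
Here $g_i$ is a bijection of $\mathbb R^{m_i}$, and $f_i,g_i,g_i^{-1}\in\mathcal N$. The model is *additive* if every $g_i$ is the identity. Its graph has an edge $j\to i$ when $f_i$ depends on $x_j$.

Solving (1) gives a bijection $e\mapsto x(e)$. We say that $j$ *influences* $i$ if $j\ne i$ and $x_i(e)$ depends on $e_j$.

A model $M'$ is *compatible* with $M$ if $X_i'\overset d=X_i$ for each $i$ separately. It is *equivalent* to $M$ if there are continuous bijections $\tau_i$ such that
$$E_i'\overset d=\tau_i(E_i),\qquad g_i'\big(f_i'(x)+\tau_i(e_i)\big)=g_i\big(f_i(x)+e_i\big)\quad\text{for all }x,e_i.$$
Equivalent models have the same graph and the same joint, interventional and counterfactual distributions.

**Generic noise.** A random probability measure $P$ on $\mathbb R^m$ is *diffuse* if there are fixed signed measures $\psi_1,\psi_2,\dots$, each of total mass zero and with all exponential moments, such that:

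- **(D1)** Almost surely, $\int\exp(|u|^{1+\varepsilon})\,dP<\infty$ for some $\varepsilon>0$.
- **(D2)** A real-analytic function of at most exponential growth that integrates to zero against every $\psi_k$ is constant.
- **(D3)** For each $n$ we can write $P=P^{(n)}+\sum_{k\le n}\xi_k\psi_k$, where $(\xi_1,\dots,\xi_n)$ has a Lebesgue density given the signed measure $P^{(n)}$.

We also allow these conditions to hold given an auxiliary random variable. Two examples are verified in Appendix A.1:

1. Dirichlet process location mixtures of Gaussians, with base measure uniform on a ball.
2. Random densities $(1+\sum_k\xi_kb_k)\,q$, where $q$ is any density satisfying the bound in (D1), and the relative perturbation is uniformly as small as desired.

From now on, $P_1,\dots,P_d$ are independent diffuse laws. "Almost surely" refers to their draw, and $E_j\sim P_j$.

### 1.2 Related Work

Identifiability from the joint distribution is known for linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Hoyer et al., 2008; Peters et al., 2014) and scalar post-nonlinear models (Zhang and Hyvärinen, 2009). For vector pairs, Galanti et al. (2020) derive a differential equation that a reversible model must satisfy.

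Several rules orient edges by comparing marginal statistics. These include skewness in linear models (Dodge and Rousson, 2001), entropy in deterministic models (Daniušis et al., 2010), and variance in simulated graphs (Reisach et al., 2021). Their target is a direction or an order. The causal marginal problem (Gresele et al., 2022; Janzing et al., 2023) merges distributions of overlapping groups of variables, whereas our variables never overlap. Sturma et al. (2023) recover a joint distribution from unpaired domains that are linear mixtures of partly shared latent sources.

The closest statistical problem is unlinked regression, which estimates $f$ from separate samples of $X$ and $f(X)+E$ (Balabdaoui et al., 2021; Slawski and Sen, 2022; Azadkia and Balabdaoui, 2024). There the direction is given, $f$ is linear or monotone, and the noise law is usually known. Even the linear case is delicate (Balabdaoui et al., 2025). A basic result is the theorem of Marcinkiewicz (1939) on identically distributed linear forms, and our splitting lemma can be viewed as a generic nonlinear counterpart of it. We know of no earlier result that recovers a nonlinear causal model with unknown graph and unknown noise from the laws of its individual variables.

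We borrow several ideas. Separating convolution factors by their zeros is classical in blind deconvolution (Lane and Bates, 1987). Indecomposability and light tails are used to remove unknown noise by Delaigle and Hall (2016) and Gassiat et al. (2022), respectively. Our count of equations against parameters follows the prevalence method of Sauer et al. (1991). Lemma 4 is modeled on the independence of counts of connected graphs (Erdős et al., 1979), and uses standard oscillatory test functions.

## 2. The Univariate Case

We first ask what the law of one scalar variable reveals about the function of the noise that produced it. All proofs for Secs. 2 and 3 are in Appendix A.

### 2.1 Zeros as Signatures

A competing model may treat two variables as independent although they share a noise term. We must therefore allow functions of several independent copies of the same noise.

A *pattern* consists of a finite set $I$ of *slots*, a labeling $\pi:I\to[d]$, and a regular function $h$ of the variables $u_\alpha\in\mathbb R^{m_{\pi(\alpha)}}$, $\alpha\in I$. We write $E^I$ for independent vectors with laws $P_{\pi(\alpha)}$, one in each slot. Two patterns are *isomorphic* if they differ by a bijection of slots that preserves labels. For scalar $h$, define the entire function
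$$\Phi_h(z)=\mathbb E\,e^{z\,h(E^I)},\qquad z\in\mathbb C.$$

A scalar pattern is *connected* if it is nonconstant, vanishes at $0$, and is not of the form $h_1(u_{I_1})+h_2(u_{I_2})$ for a partition of $I$ into two nonempty sets. By repeated splitting, every scalar pattern is a constant plus a sum of connected patterns on disjoint sets of slots. We call these its *blocks*. Up to an exponential factor, $\Phi_h$ is the product of the transforms of the blocks.

**Lemma 1 (Zeros).** *Almost surely, the following holds for all connected patterns $h,h'$ in $\mathcal N$.*

*(a) $\Phi_h$ has infinitely many zeros.*

*(b) If $h$ and $h'$ are not isomorphic, then $\Phi_h$ and $\Phi_{h'}$ have finitely many common zeros.*

The exceptional null set does not depend on the patterns. This matters because a competitor can tune its weights to the noise laws.

### 2.2 From Distributions to Functions

For $e=(e_1,\dots,e_d)$, let $\bar h(e)$ be the value of $h$ when each slot $\alpha$ receives $e_{\pi(\alpha)}$. The next lemma follows from Lemma 1 in the scalar case, and extends to vectors by projection.

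**Lemma 2 (Splitting).** *Almost surely, the following holds. Let $F(e_1,\dots,e_d)$ be a map in $\mathcal N$, and let $h$ be a pattern in $\mathcal N$ with values in the same space. Suppose that*
$$F(E)\overset d=h(E^I)+N$$
*for some random vector $N$ independent of $E^I$. Then:*

- *the slots on which $h$ depends have distinct labels;*
- *$F-\bar h$ does not depend on $e_j$ for any of these labels $j$;*
- *$N\overset d=(F-\bar h)(E)$.*

## 3. The Multivariate Case

### 3.1 A Method for Causal Inference from Marginals

Independent variables can have any prescribed marginals. A model without edges therefore fits, and some selection rule is unavoidable. Ours is:

> Among the models that have the given marginals, choose one with the largest number of influences.

For additive models there is a least-squares version, which minimizes $V(M')=\sum_i\operatorname{tr}\operatorname{Cov}(E_i')$. Suppose that we have $n$ i.i.d. observations of each $X_i$, with empirical law $\hat\mu_i$, and no pairing between the samples. Fix one family of mechanisms for each order and each variable. Let $\hat M_n$ minimize, to within $1/n$,
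$$V(M')+\log n\sum_{i=1}^dW_1\big(\operatorname{law}(X_i'),\hat\mu_i\big). \tag{2}$$
Here $W_1$ is the Wasserstein distance, and $M'$ ranges over additive models with any order, mechanisms in these families, and any noise laws.

### 3.2 Analysis

**Theorem 1 (Identifiability from marginals).** *Almost surely, the following holds for every model $M$ with noise laws $P_1,\dots,P_d$, and every compatible model $M'$, with any order and any noise laws.*

*(i) If $j$ influences $i$ in $M'$, then $j$ influences $i$ in $M$.*

*(ii) If $M'$ has as many influences as $M$, then $M'$ is equivalent to $M$.*

*(iii) If both models are additive, then $\operatorname{Cov}(E_i')\succeq\operatorname{Cov}(E_i)$ for every $i$. Moreover, $V(M')=V(M)$ only if $M'$ is equivalent to $M$.*

For a pair of vectors $Y=g(f(X)+E)$ with $f$ nonconstant, the only compatible models are thus the true one and those in which $X$ and $Y$ are independent. A backward model with a nonconstant mechanism cannot match even the two marginals.

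This is consistent with the impossibility lemma of Galanti et al. (2020). Their lemma concerns rules that reduce each marginal to a single complexity score, whereas we compare the distributions themselves.

**Theorem 2 (Consistency from unpaired samples).** *Almost surely, the following holds for every additive model $M$ with noise laws $P_1,\dots,P_d$ and mechanisms in the families used in (2). In probability, $\hat f_i-\hat f_i(0)\to f_i-f_i(0)$ locally uniformly for all $i$, and the joint distribution of $\hat M_n$ converges weakly to that of $M$.*

Thm. 3 in Appendix A.3 sharpens this for a pair $Y=f_\theta(X)+E$ with scalar $Y$. It estimates $\theta$ at the rate $n^{-1/2}$, the usual rate for paired data.

## 4. Limits of the Result

**Genericity is needed.** If $X$ and $E$ are standard Gaussians and $Y=X+E$, then $X\overset d=Y/2+N$ with $N\sim\mathrm N(0,1/2)$.

**The mechanisms must be restricted.** Every scalar law with a positive continuous density is a monotone image of a Gaussian. With unrestricted maps, the previous example therefore fits any two such marginals in both directions.

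**Exponential tails are not light enough.** The following example has infinite-dimensional freedom in both noise laws, yet the reverse direction always fits.

**Proposition 1.** *Let $E_j=L_j+Z_j$ for $j=1,2$, with all four terms independent. Let $L_j$ be standard logistic, and let $Z_j\sim\frac34\delta_0+\frac14S_j$ for arbitrary laws $S_j$ on $[-1,1]$. If $X=E_1$ and $Y=X+E_2$, then $X\overset d=Y/8+N$ for some $N$ independent of $Y$.*

*Proof.* Call $U$ a *factor* of $W$ if $W\overset d=U+U'$ with $U'$ independent of $U$. A standard logistic variable $L$ has characteristic function $\prod_{k\ge1}(1+t^2/k^2)^{-1}$. For $0<b\le a$, the ratio
$$\frac{1+b^2t^2}{1+a^2t^2}=\frac{b^2}{a^2}+\Big(1-\frac{b^2}{a^2}\Big)\frac1{1+a^2t^2}$$
is a characteristic function. Hence $L/8$ is a factor of $L/4$. Grouping the indices $4l-3,\dots,4l$ also shows that a sum of four independent copies of $L/4$ is a factor of $L$.

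Let $q$ be the density of $L/4$, and let $S$ be $S_j$ scaled by $1/8$. Since $|(\log q)'|\le4$, we have $q*S^{*n}\le e^{n/2}q$. The function
$$\tfrac43\sum_{n\ge0}(-\tfrac13)^n\,q*S^{*n}$$
is positive, because $\sum_{n\text{ odd}}(\sqrt e/3)^n<1$. It has integral one, and its convolution with the law of $Z_j/8$ is $q$. So $Z_j/8$ is also a factor of $L/4$. Therefore $Y/8=(L_1+L_2+Z_1+Z_2)/8$ is a factor of $L$, and hence of $X$. ∎

If the $L_j$ are Gaussian instead, and the $S_j$ are independent Dirichlet processes with uniform base measure, Thm. 1 almost surely excludes every such reversal.

**Scope.** Our results do not cover ReLU networks, non-invertible outer maps or hidden confounders. The estimation guarantees are not uniform over noise laws, and we make no claim of computational efficiency.

## 5. Summary

For generic light-tailed noise, a neural post-nonlinear model is determined by the distributions of its individual variables, as the compatible model with the most influences. This holds for any graph and in any dimension. The presence of causal information in the marginals is therefore a property of the model class, and it persists for vector-valued variables.

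## Appendix A. Analysis

### A.1 Terminology and Notations

**The class $\mathcal N$.** On its tube, a regular map has at most linear growth and satisfies $|\operatorname{Im}\varphi(u)|\le C|\operatorname{Im}u|$. Compositions and concatenations of families are therefore families. The listed activations are regular, and networks with a fixed architecture and bounded weights form a family. A regular contraction remains a contraction on a thin tube, by Cauchy's estimates. The inverse of $u+\varphi(u)$ is then regular, and Lipschitz in the parameters, by the contraction principle.

Enlarging $\mathcal N$ only strengthens our statements. We therefore assume that it contains the affine maps and is closed under composition and concatenation. It then contains the blocks of its scalar patterns, which are obtained by setting slots to zero and subtracting a constant.

**The examples of diffuse laws.** Write a Dirichlet process mixture as $\sum_kw_k\phi_k$ with stick-breaking weights. Condition on the centers of the Gaussians $\phi_k$, and put $\psi_k=\phi_k-\phi_{k+1}$ and $\xi_k=w_1+\dots+w_k$. Then $P^{(n)}$ is a function of $(w_k)_{k>n+1}$, and $(\xi_1,\dots,\xi_n)$ has a density given these weights. For (D2), the Gaussian convolution of the function is analytic and is constant on a dense subset of a ball. It is thus constant. Gaussian convolution is injective on functions of exponential growth, so the function is constant too.

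For the second example, let $b_k$ list the functions $\cos(\omega\cdot u)$ and $\sin(\omega\cdot u)$, $\omega\in\mathbb Q^m$, centered under $q$. Put $\psi_k=b_kq$, and take $\xi_k$ independent and uniform on $[-\delta2^{-k-1},\delta2^{-k-1}]$ with $\delta<1$. If $\varphi$ is annihilated by all $\psi_k$, then $(\varphi-\int\varphi q)\,q$ has zero Fourier transform. So $\varphi$ is constant on a set of positive measure, and hence everywhere. Condition (D1) is immediate in both examples.

In the proofs we condition on any auxiliary variables, and write $\psi_{j,k}$ for the measures associated with $P_j$.

**Kernels and probes.** A *kernel* is a function $K$ of a nonempty finite set $I$ of labeled slots that is holomorphic, with at most exponential growth, on a tube. For a scalar pattern $h$, the function $e^{zh}$ is a kernel.

A *probe* of label $j$ is a finite complex linear combination of the measures $\psi_{j,k}$ and the functionals $\varphi\mapsto\partial^\gamma\varphi(u)$, where $u\in\mathbb R^{m_j}$ and $|\gamma|\ge1$. Every probe annihilates constants. Given a finite list $(\ell_\beta)_{\beta\in B}$ of labeled probes, the *form* of $K$ is the homogeneous polynomial
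$$K[w]=\sum_{\sigma:I\to B}\Big(\bigotimes_{\alpha\in I}\ell_{\sigma(\alpha)}\Big)(K)\prod_{\alpha\in I}w_{\sigma(\alpha)},\qquad w\in\mathbb C^B, \tag{3}$$
where $\sigma$ ranges over maps that preserve labels.

Kernels $K_1,\dots,K_r$, each with its own slots, are *free* if, for some list of probes, the common zero set of their forms has codimension $r$. We say that the list *witnesses* their freeness.

**Facts about dimension.** We use four standard consequences of the dimension theorems for intersections and fibers (Shafarevich, 2013, Ch. 1, §6). Consider $r$ homogeneous polynomials of fixed positive degrees, and the property that their common zero set has codimension $r$.

- **(F1)** The property is Zariski open in the coefficients.
- **(F2)** If it holds after a linear substitution of the variables, then it holds before the substitution.
- **(F3)** It passes to every subcollection, with the corresponding codimension.
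- **(F4)** If it holds and terms of lower degree are added, the zero set still has codimension at least $r$. So does its set of real points, within real space.

For (F2) and (F3), note that every component of a cone contains the origin, so the relevant intersections are nonempty. For (F4), the points at infinity of the new zero set satisfy the original equations.

We also use $C^1$ cell decomposition (van den Dries, 1998, Ch. 7). A semialgebraic set of pairs $(a,\xi)$ is a finite union of sets
$$\{(a,\gamma(a,y)):a\in A,\ y\in(0,1)^t\}, \tag{4}$$
where $A$ is a $C^1$ submanifold, $\gamma$ is $C^1$, and each $\gamma(a,\cdot)$ is an embedding. In particular, a semialgebraic set of dimension at most $s$ is a countable union of Lipschitz images of compact subsets of $\mathbb R^s$.

### A.2 Proofs for the Results

Lemmas 3–5 show that the equations expressing shared zeros are free. Lemma 6 shows that generic noise cannot satisfy more free equations than there are parameters.

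**Lemma 3 (Exchange of probes).** *Let $K_1,\dots,K_r$ be free. For all large $n$, this is witnessed by each of the following lists:*

*(a) the derivatives at the origin of orders $1,\dots,n$, for all labels;*

*(b) the measures $\psi_{j,k}$ with $j\in[d]$ and $k\le n$.*

*Proof.* Let $\mathcal H_j$ be the Hilbert space of holomorphic functions on the tube of radius $\rho$ in $\mathbb C^{m_j}$ that are square integrable against $e^{-C|u|}$. A tensor product of such spaces is the analogous space on the product of the tubes. Choose $\rho$ small and $C$ large, so that each kernel lies in the tensor product associated with its slots.

By Cauchy's estimates, a function in $\mathcal H_j$ and each of its derivatives grow at most exponentially on $\mathbb R^{m_j}$, with a bound proportional to its norm. Every probe is thus a continuous functional on $\mathcal H_j$. The coefficients of (3) are continuous in these functionals.

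The derivatives of positive order at the origin have exactly the constants as their common null space. By (D2), so do the $\psi_{j,k}$. Hence each of the two collections spans a dense subspace of the functionals that annihilate constants.

Approximate the witnessing probes by finite combinations from either collection. By (F1), a sufficiently close approximation still witnesses freeness. Its forms arise from those of (a) or (b) by a linear substitution, so (F2) applies. ∎

**Lemma 4 (Connected patterns are free).** *Let $h_1,\dots,h_r$ be pairwise non-isomorphic connected patterns. Then $e^{\mathrm i\lambda h_1},\dots,e^{\mathrm i\lambda h_r}$ are free for some real $\lambda$.*

*Proof.* Let $B$ be the disjoint union of the slot sets $I_1,\dots,I_r$. For $u=(u_\beta)_{\beta\in B}$, put $G(u)=\sum_sh_s(u_{I_s})$. For a label-preserving map $\sigma:I_s\to B$, write $u\circ\sigma=(u_{\sigma(\alpha)})_{\alpha\in I_s}$. Call $\sigma$ *matched at $u$* if
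$$(\nabla_\alpha h_s)(u\circ\sigma)=\nabla_{\sigma(\alpha)}G(u)\qquad\text{for all }\alpha\in I_s. \tag{5}$$

There are finitely many maps $\sigma$, and all functions are analytic. We can therefore fix a real point $u^*$ such that every map matched at $u^*$ is matched everywhere. Since a connected pattern depends on all its slots, we can also require $\nabla_\beta G(u^*)\ne0$ for all $\beta$.

*Matched maps.* Let $\sigma:I_s\to B$ be matched everywhere, with image $J$. By (5), for $\beta\in J$ the gradient $\nabla_\beta G$ depends only on $u_J$. So the mixed derivatives of $G$ between $J$ and its complement vanish. By connectedness, $J$ is a union of whole sets $I_{s'}$.

Suppose that one of these has $|I_{s'}|\ge|I_s|$. Then $\sigma$ is a bijection onto $I_{s'}$. By (5), the functions $h_s(u\circ\sigma)$ and $h_{s'}(u_{I_{s'}})$ have the same gradient, and both vanish at zero. The patterns are thus isomorphic, so $s'=s$.

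Hence a matched map either permutes $I_s$, or takes its values in slot sets of strictly smaller size.

*The probes.* For each label $j$, consider the finite set consisting of $0$ and all vectors $(\nabla_\alpha h_s)(u^*\circ\sigma)$ with $\alpha$ of label $j$. For $\beta$ of label $j$, choose a polynomial $R_\beta$ that equals $1$ at $\nabla_\beta G(u^*)$ and $0$ at the other points of this set. Define
$$\ell_\beta(\varphi)=\big[R_\beta(\nabla/\mathrm i\lambda)\,\varphi\big](u^*_\beta).$$
This is a probe, because $R_\beta(0)=0$. As $\lambda\to\infty$,
$$\Big(\bigotimes_\alpha\ell_{\sigma(\alpha)}\Big)(e^{\mathrm i\lambda h_s})=e^{\mathrm i\lambda h_s(u^*\circ\sigma)}\Big(\prod_\alpha R_{\sigma(\alpha)}\big((\nabla_\alpha h_s)(u^*\circ\sigma)\big)+O(1/\lambda)\Big).$$
The product is $1$ if $\sigma$ is matched and $0$ otherwise.

By simultaneous Dirichlet approximation, the finitely many phase factors tend to $1$ along some sequence $\lambda\to\infty$. Along it, the $s$-th form converges to
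$$c_s\prod_{\beta\in I_s}w_\beta+p_s(w).$$
Here $c_s\ge1$, since the identity map is matched. The polynomial $p_s$ involves only variables from slot sets smaller than $I_s$.

Order the patterns by their number of slots. Whatever the values of the earlier variables, the $s$-th equation is a nonconstant equation in the new variables $w_{I_s}$. The limiting system therefore has codimension $r$. By (F1), so does the system for some finite $\lambda$. ∎

**Lemma 5 (Generic frequencies).** *Let $h,h'$ be non-isomorphic connected patterns, and let $k\ge1$. There is a nonzero polynomial $Q$ on $\mathbb C^k$ such that the $2k$ kernels $e^{z_lh},e^{z_lh'}$, $l\le k$, are free whenever $Q(z)\ne0$.*

*Proof.* If $ch$ is isomorphic to $h$ with $c>0$, then iterating the permutation of slots gives $c=1$. So at most one $c>0$ makes $ch$ isomorphic to $h'$, and this $c$ is not $1$.

Choose distinct $t_1,\dots,t_k>0$ with no ratio equal to $c$. The $2k$ patterns $t_lh,t_lh'$ are pairwise non-isomorphic. By Lemma 4, the kernels are free at some point $z=\mathrm i\lambda t$.

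By Lemma 3(a), this is witnessed by derivatives at the origin. For these probes the coefficients of the forms are polynomials in $z$, because $h(0)=h'(0)=0$. The claim follows from (F1). ∎

Taking $h'=2h$ and using (F3), the same conclusion holds for the $k$ kernels $e^{z_lh}$ alone.

**Lemma 6 (Too many equations).** *Let $K_{1,\eta},\dots,K_{r,\eta}$ be kernels on fixed slot sets $I_1,\dots,I_r$, and let $c_{1,\eta},\dots,c_{r,\eta}\in\mathbb C$. Let $\eta$ range over a compact subset of $\mathbb R^s$ with $s<r$. Assume that $c_{l,\eta}$ is Lipschitz in $\eta$, and that*
$$|K_{l,\eta}(u)-K_{l,\eta'}(u)|\le C|\eta-\eta'|e^{C|u|}\qquad\text{for real }u.$$
*Then almost surely there is no $\eta$ for which the kernels are free and*
$$\mathbb E\,K_{l,\eta}(E^{I_l})=c_{l,\eta}\qquad(l=1,\dots,r). \tag{6}$$

*Proof.* By Lemma 3(b), it suffices to fix $n$ and consider those $\eta$ for which freeness is witnessed by the $\psi_{j,k}$ with $k\le n$. The event to be excluded is a projection of a Borel set, so it is measurable in the completed probability space.

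Condition on $P_1^{(n)},\dots,P_d^{(n)}$. The remaining coefficients $\xi\in\mathbb R^{dn}$ have a density. Equations (6) are polynomial in $\xi$, with a coefficient vector $a(\eta)$ that is Lipschitz in $\eta$. The part of degree $|I_l|$ in the $l$-th equation is exactly the form $K_{l,\eta}[\xi]$. By (F4), the real solution set for each such $\eta$ has dimension at most $dn-r$.

Decompose as in (4) the real algebraic set of pairs $(a,\xi)$ such that $\xi$ solves the system with coefficients $a$. If the base $A$ of a cell contains one of our vectors $a(\eta)$, then $t\le dn-r$. The corresponding solutions lie in the image of
$$(\eta,y)\mapsto\gamma(a(\eta),y).$$
This map is locally Lipschitz on a subset of $\mathbb R^{s+t}$, and $s+t<dn$. Its image is therefore Lebesgue null. There are finitely many cells, so the conditional probability is zero. ∎

By taking countable unions, Lemma 6 also applies when the parameter set is a countable union of Lipschitz images of compact subsets of $\mathbb R^s$.

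**Proof of Lemma 1.** There are countably many families and labelings. We may thus fix the slots, and let the patterns depend on a parameter $\theta$ in a compact subset of $\mathbb R^D$. The kernels $e^{zh_\theta}$ satisfy the Lipschitz condition of Lemma 6 for bounded $z$.

*(a)* By (D1), Young's inequality and the linear growth of $h$, the entire function $\Phi_h$ has finite order. If it has finitely many zeros, Hadamard's theorem gives $\Phi_h=Ue^W$ for polynomials $U,W$ of degree at most some $\delta$.

Fix $\delta$. The parameter $\eta=(\theta,U,W)$ has real dimension $s=D+4(\delta+1)$. Take $k=s+1$. A nonzero polynomial cannot vanish on $\mathbb N^k$, so by Lemma 5 the kernels $e^{z_lh}$ are free for some $z\in\mathbb N^k$. They satisfy the $k$ equations
$$\Phi_h(z_l)=U(z_l)e^{W(z_l)}.$$
Lemma 6, applied to each of the countably many pairs $(\delta,z)$, excludes this almost surely.

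*(b)* Suppose that the set $Z$ of common zeros is infinite. It is closed under complex conjugation. We distinguish two cases.

*Case 1: some nonzero real polynomial in $(\operatorname{Re}z,\operatorname{Im}z)$ vanishes on $Z$.* Let $\delta$ be its degree, and take $k>D+(\delta+1)^2$. The $k$-tuples of complex numbers that lie on a common real curve of degree at most $\delta$ form a semialgebraic set $T_{k,\delta}$, of dimension at most $k+(\delta+1)^2$.

Since $Z$ is infinite, the polynomial $Q$ of Lemma 5 is nonzero at some $z\in Z^k\subset T_{k,\delta}$. We obtain $2k$ equations $\Phi_h(z_l)=\Phi_{h'}(z_l)=0$ with free kernels. The parameter $(\theta,z)$ has dimension at most $D+k+(\delta+1)^2<2k$. Lemma 6 excludes this almost surely, for every $\delta$.

*Case 2: no such polynomial exists.* Take $k>D$, and let $Q$ be the polynomial of Lemma 5 for $2k$ frequencies. Then $Q(z_1,\bar z_1,\dots,z_k,\bar z_k)$ is a nonzero polynomial in the real and imaginary parts of the $z_l$. Choosing $z_1,\dots,z_k\in Z$ one at a time, we can keep it nonzero.

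Both transforms vanish at every $z_l$ and $\bar z_l$. This gives $4k$ equations with free kernels, and only $D+2k<4k$ real parameters. Lemma 6 again excludes this almost surely. ∎

**Proof of Lemma 2.** We work on the event of Lemma 1, and regard $F$ as a pattern with one slot for each label. By independence, for real vectors $v$,
$$\mathbb E\,e^{v\cdot F(E)}=\mathbb E\,e^{v\cdot h(E^I)}\;\mathbb E\,e^{v\cdot N}. \tag{7}$$
Hence $N$ has all exponential moments.

First let the functions be scalar. Then $\Phi_F/\Phi_h$ is entire. Let $b$ be a block of $h$. By Lemma 1, $\Phi_b$ has a zero that is shared with no block of $F$ or $h$ that is not isomorphic to $b$. Comparing orders of vanishing there, $F$ has at least as many blocks isomorphic to $b$ as $h$ does.

The blocks of $F$ use disjoint sets of labels, so $F$ has at most one such block. Thus the blocks of $h$ are isomorphic to distinct blocks of $F$. It follows that the slots on which $h$ depends have distinct labels. Moreover, $F-\bar h$ is a constant plus the remaining blocks of $F$, which use other labels.

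For vector-valued functions, choose $v$ such that $v\cdot h$ depends on the same slots as $h$, and $v\cdot(F-\bar h)$ depends on the same variables as $F-\bar h$. This excludes only finitely many proper subspaces. The scalar case, applied to $v\cdot F$ and $v\cdot h$, gives the first two claims.

These claims imply that $\bar h(E)\overset d=h(E^I)$, and that $\bar h(E)$ is independent of $(F-\bar h)(E)$. Cancelling the positive factor $\mathbb E\,e^{v\cdot h(E^I)}$ in (7) gives the third claim. ∎

**Proof of Theorem 1.** We work on the event of Lemma 1. Let $x(\cdot)$ and $x'(\cdot)$ be the solution maps of $M$ and $M'$, and let $\prec$ and $\prec'$ be their orders. Define
$$F_i(e)=(g_i')^{-1}(x_i(e)),\qquad N_i(e)=F_i(e)-f_i'(x(e)),\qquad H_i=f_i'\circ x'.$$
All these maps belong to $\mathcal N$. The vector $x(e)$ solves the equations of $M'$ with noise $N(e)$, so $x'(N(e))=x(e)$. The map $H_i$ depends only on the arguments $c\prec'i$.

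We prove two statements by induction along $\prec'$:

- **(A$_i$)** $E_i'\overset d=N_i(E)$.
- **(B$_i$)** For fixed values of the other arguments, $e_i\mapsto N_i(e)$ is a bijection of $\mathbb R^{m_i}$.

Assume both for all $c\prec'i$. Give each such $c$ its own copy $e^{(c)}$ of the full noise vector, and define the pattern
$$h_i=H_i\big((N_c(e^{(c)}))_{c\prec'i}\big).$$
Its slots are the pairs $(c,j)$, with label $j$. For the first variable, $h_i$ is a constant. Note that $\bar h_i(e)=f_i'(x(e))$.

By the statements (A$_c$) and the independence of the noise in $M'$, we have $h_i(E^I)\overset d=f_i'(X')$. Compatibility then gives
$$F_i(E)\overset d=(g_i')^{-1}(X_i')\overset d=h_i(E^I)+E_i',$$
with independent terms on the right. Lemma 2 yields (A$_i$).

Let $J_i$ be the set of labels of the slots on which $h_i$ depends. By Lemma 2, $\bar h_i$ depends on exactly the variables $e_j$ with $j\in J_i$, and $N_i$ depends on none of them. Therefore $F_i=\bar h_i+N_i$, and hence $x_i(e)$, depends on each of them.

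If $f_i'$ is constant, then $J_i$ is empty. Otherwise, let $k$ be the $\prec$-last variable on which $f_i'$ depends, so $k\ne i$. As $e_k$ varies with the earlier noises fixed, $x_k(e)$ takes all values and the earlier variables do not change. Thus $f_i'(x(e))$ depends on $e_k$, which means $k\in J_i$. Then $x_i(e)$ depends on $e_k$, so $k\prec i$.

In both cases, $f_i'$ depends only on $x_{\prec i}$, and $i\notin J_i$. In the expression
$$N_i(e)=(g_i')^{-1}\big(g_i(f_i(x(e))+e_i)\big)-f_i'(x(e)), \tag{8}$$
neither $f_i(x(e))$ nor $f_i'(x(e))$ involves $e_i$. This proves (B$_i$) and completes the induction.

*(i)* If $j$ influences $i$ in $M'$, then $H_i$ depends on its $j$-th argument. By the statements (B$_c$), $h_i$ depends on the slot $(j,j)$. Hence
$$\{j:j\text{ influences }i\text{ in }M'\}\subset J_i\subset\{j:j\text{ influences }i\text{ in }M\}. \tag{9}$$

*(ii)* If the numbers of influences agree, then (9) consists of equalities for every $i$. So $F_i$ and $\bar h_i$ depend only on $e_i$ and $e_{J_i}$. Their difference does not depend on $e_{J_i}$, so $N_i(e)=\tau_i(e_i)$. By (A$_i$) and (B$_i$), $\tau_i$ is a continuous bijection and $E_i'\overset d=\tau_i(E_i)$. The pair $(x_{\prec i}(e),e_i)$ takes all values, so (8) is the identity required for equivalence.

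*(iii)* For additive models, (8) reads $N_i(e)=e_i+r_i(e_{\prec i})$, where $r_i=(f_i-f_i')\circ x$. By (A$_i$),
$$\operatorname{Cov}(E_i')=\operatorname{Cov}(E_i)+\operatorname{Cov}(r_i(E)).$$
If $r_i$ is nonconstant, then one of its coordinates has a block. By Lemma 1(a), the transform of that coordinate has zeros, so $r_i(E)$ is not almost surely constant. Therefore $V(M')=V(M)$ forces every $r_i$ to be constant. The models are then equivalent, with translations as the maps $\tau_i$. ∎

**Proof of Theorem 2.** Each $X_i$ has moments of all orders. Hence the expected $W_1$ distance between its law and $\hat\mu_i$ is $O(n^{-c})$ for some $c>0$ (Fournier and Guillin, 2015). The value of (2) at $M$ thus tends to $V(M)$ in probability.

Every subsequence has a further subsequence along which this convergence holds with probability one. Along it, $\limsup V(\hat M_n)\le V(M)$, and the marginals of $\hat M_n$ converge to those of $M$. The fitted noise vectors $X_i'-\hat f_i(X')$ are then tight, because the mechanisms have uniformly linear growth.

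Pass to any further subsequence along which the order is fixed, the parameters converge, and the noise laws converge weakly. The solution maps converge locally uniformly. So the joint laws converge to that of a limiting additive model $M'$, which is compatible with $M$.

Variance is lower semicontinuous under weak convergence, so $V(M')\le V(M)$. By Thm. 1(iii), $M'$ is equivalent to $M$. It has the same joint law, and each $f_i'-f_i$ is constant. Since this holds for every such limit, the theorem follows. ∎

### A.3 An Extension of Thm. 2

Consider $Y=f_{\theta_0}(X)+E$, with $X\sim P_1$ in $\mathbb R^m$ and $E\sim P_2$ in $\mathbb R$. Here $\{f_\theta\}_{\theta\in\Theta}$ is a family, and $\theta_0$ is an interior point of $\Theta\subset\mathbb R^D$. We assume:

- **(R1)** $f_\theta$ is continuously differentiable in $\theta$, and $\nabla_\theta f_\theta(x)$ is bounded by a fixed polynomial in $|x|$. At $\theta_0$, this gradient extends holomorphically to a tube, with polynomial growth.
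- **(R2)** None of the following functions of $x$ is constant: $f_{\theta_0}$; the difference $f_\theta-f_{\theta_0}$ for $\theta\ne\theta_0$; and $b_v=v\cdot\nabla_\theta f_{\theta_0}$ for $v\ne0$.

The networks of Sec. 1.1 satisfy (R1). Condition (R2) says that there is an effect, and that the parameters are not redundant modulo constants.

**Theorem 3 (Parametric rate).** *There is an estimator $\hat\theta_n$, depending only on the family and on unpaired samples of size $n$ from $X$ and $Y$, with the following property. For every $\theta_0$ satisfying (R1) and (R2), and almost every $(P_1,P_2)$,*
$$\hat\theta_n-\theta_0=O_P(n^{-1/2}).$$

*Proof.* Put
$$A_\theta(z)=\mathbb E\,e^{zf_\theta(X)},\qquad B_v(z)=\mathbb E\big[b_v(X)e^{zf_{\theta_0}(X)}\big].$$
Let $\Phi_Y$ and $\Phi_E$ be the transforms of $Y$ and $E$, so that $\Phi_Y=A_{\theta_0}\Phi_E$.

*Step 1: almost surely, for every unit vector $v$, the functions $A_{\theta_0}$ and $B_v$ have finitely many common zeros.*

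Let $h=f_{\theta_0}-f_{\theta_0}(0)$, a connected pattern with one slot. Choose real points $u,u'$ at which $\nabla h\ne0$ and $b_v(u)\ne b_v(u')$. For $l=1,\dots,k$, take a probe $R_l(\nabla/\mathrm i\lambda)$ at $u$, where $R_l(l'\nabla h(u))=\mathbf 1\{l=l'\}$ for $0\le l'\le k$. Take analogous probes at $u'$.

As in Lemma 4, along a sequence $\lambda\to\infty$ the forms of $e^{\mathrm i\lambda lh}$ and $b_ve^{\mathrm i\lambda lh}$ converge to
$$w_l+w_l'\qquad\text{and}\qquad b_v(u)\,w_l+b_v(u')\,w_l'.$$
These $2k$ linear forms are independent, so the kernels are free for some $\lambda$.

The derivatives of $e^{zh}$ and $b_ve^{zh}$ at the origin are polynomials in $z$. By Lemma 3(a) and (F1), the conclusion of Lemma 5 holds for these two kernels. The proof of Lemma 1(b) now applies unchanged, with $v$ in place of $\theta$.

*Step 2: estimating equations.* Take a circle $\Gamma$ with rational center and radius that avoids the zeros of $A_{\theta_0}$, and an integer $a\ge0$. Define
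$$G_{\Gamma,a}(\theta)=\oint_\Gamma z^a\,\frac{\Phi_Y(z)}{A_\theta(z)}\,dz.$$
The integrand is entire at $\theta=\theta_0$, so $G_{\Gamma,a}(\theta_0)=0$. The derivative at $\theta_0$ in direction $v$ is
$$-\oint_\Gamma z^{a+1}\,\frac{\Phi_E(z)B_v(z)}{A_{\theta_0}(z)}\,dz.$$

By Lemma 1 and Step 1, $A_{\theta_0}$ has a zero at which $z\,\Phi_EB_v$ does not vanish. For a small circle around this zero, the integral is nonzero for some $a$. This holds for every $v\ne0$, so the real and imaginary parts of the gradients of the $G_{\Gamma,a}$ span $\mathbb R^D$.

Call a $D$-tuple $G$ of such real or imaginary parts *valid* if its circles avoid the zeros of $A_{\theta_0}$ and its Jacobian at $\theta_0$ is invertible. We have shown that a valid tuple exists.

*Step 3: the estimator.* Replace $\Phi_Y$ and $A_\theta$ by sample averages, each of which uses only one of the two samples. This gives $\hat A_\theta$ and $\hat G$.

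For a valid tuple, $\hat G\to G$ in $C^1$ on a neighborhood of $\theta_0$, by the uniform law of large numbers. Second moments and Cauchy's formula bound the errors of the two empirical transforms at $\theta_0$ by $O_P(n^{-1/2})$, uniformly on compact sets of $z$. Hence $\hat G(\theta_0)=O_P(n^{-1/2})$. By the inverse function theorem, with probability tending to one $\hat G$ has exactly one root in a fixed small neighborhood of $\theta_0$. This root is within $O_P(n^{-1/2})$ of $\theta_0$.

It remains to select a valid tuple from the data. Thm. 2, with the order fixed, together with (R2) and compactness, gives a consistent estimator $\tilde\theta_n$. List all $D$-tuples, over all rational circles, so that each appears infinitely often. Select the first index $t\le n$ for which both of the following exceed $1/t$:

- the minimum of $|\hat A_{\tilde\theta_n}|$ on the circles;
- the least singular value of the Jacobian of $\hat G$ at $\tilde\theta_n$.

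Some fixed index $t^*$ passes this test with probability tending to one. Each invalid index below $t^*$ fails it with probability tending to one. So, with probability tending to one, the selected tuple is one of finitely many valid tuples.

Let $\hat\theta_n$ be the root of the selected $\hat G$ nearest to $\tilde\theta_n$, and let $\hat\theta_n=\tilde\theta_n$ if this is undefined. Since $\tilde\theta_n$ is consistent, with probability tending to one $\hat\theta_n$ is the root found above. ∎
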